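\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Lower Bounds for Hop-Limited Distance Sensitivity Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An $h$-hop distance sensitivity oracle (DSO) for a weighted $n$-vertex graph returns the least weight of an $x$-$y$ path that has at most $h$ edges and avoids a failed edge $e$. With no hop limit, $\tilde{O}(n^2)$ words suffice for $O(1)$ query time. Two PRAM algorithms of Manoharan and Ramachandran~\cite{MR25} are described as building a series of hop-limited DSOs with these same bounds.

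We show that for $h\le n/4$ and words of $\Theta(\log n)$ bits, an exact $h$-hop DSO with these bounds exists if and only if $h$ is polylogarithmic. This follows from an unconditional cell-probe lower bound: $t$ probes per query require $n^2h^{1/t}/(t\log n)^{O(1)}$ words, with any amount of preprocessing. For the restricted class of \emph{pair-local} oracles on directed graphs, which includes the Bernstein--Karger framework, we prove that the optimal size for polylogarithmic query time is $\tilde{\Theta}(n^2h)$ in the same range of $h$. In contrast, if paths may have $(1+\epsilon)h$ edges, then size $\tilde{O}(n^2h^{\delta})$ and constant query time are achievable for all fixed $\epsilon,\delta>0$. We also obtain space lower bounds for all-hops distance oracles.
\end{abstract}

\section{Introduction}

When a link fails in a network $G=(V,E)$ with $|V|=n$, a route from $x$ to $y$ may have to be replaced, and the new route is often subject to a limit on its number of links. We write $d(x,y,e)$ for the distance from $x$ to $y$ after edge $e$ fails, and $d_h(x,y,e)$ for the same quantity over paths with at most $h$ edges. A data structure for the first kind of query is a Distance Sensitivity Oracle (DSO), and one for the second kind is an $h$-hop DSO.

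Only the edges of one optimal $x$-$y$ path can affect the answer. So both problems can be solved by tabulation, with $O(n^3)$ words for a DSO and $O(n^2h)$ words for an $h$-hop DSO. The basic fact about DSOs is that their table is highly redundant: $\tilde{O}(n^2)$ words are enough for $O(1)$ query time~\cite{DTCR08,BK09}. We ask whether the hop-limited table can be compressed in the same way.

The question arises from the PRAM algorithms of Manoharan and Ramachandran~\cite{MR25}. Their algorithms \textsc{DSO-B} and \textsc{DSO-C} repeatedly raise the hop limit by a factor of $3/2$. After each step they rebuild the oracle in the format of Bernstein and Karger~\cite{BK09}, which has $\tilde{O}(n^2)$ words and reads $O(1)$ of them per query~\cite[Lemmas 4 and 6]{MR25}. By their Definition~2, each of these oracles is to return $d_h(x,y,e)$.

We prove that no data structure, in this format or any other, has these bounds when $h\le n/4$ is larger than polylogarithmic. For a class of oracles that includes this format, we prove that tabulation is optimal up to polylogarithmic factors. The intermediate oracles of~\cite{MR25} therefore cannot meet their stated definition and must be given a weaker guarantee. This does not contradict the main theorems of~\cite{MR25}, which concern the final oracle with no hop limit.

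We also study two neighboring problems. Our lower bounds carry over to all-hops distance oracles, where nothing fails and the hop limit is part of the query. On the other side, allowing $(1+\epsilon)h$ edges brings the size of a constant-time hop-limited DSO arbitrarily close to quadratic.

\subsection{Preliminaries}
\label{sec:prelim}

Graphs are directed unless stated otherwise, and weights are non-negative integers bounded by $n^{O(1)}$. We write $d_h(x,y)$ for the $h$-hop distance with no failure. Let $[K]=\{0,\dots,K-1\}$, and let $\ind{\cdot}$ denote an indicator. Logarithms are to base 2, $n$ is sufficiently large, and a tilde suppresses factors polylogarithmic in $n$.

\paragraph{The cell-probe model}
We use the model of Yao~\cite{Yao81} with words of $w\ge\log n$ bits. Computation is free, and so is access to $n$, $h$ and a random string $\omega$ shared by preprocessing and queries.

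\begin{definition}
An \emph{$h$-hop DSO of size $S$ with $t\ge1$ probes} maps a graph and the string $\omega$ to a memory of $S$ words. Given $(x,y,e)$, its query algorithm adaptively reads at most $t$ words. For every graph and query, it outputs $d_h(x,y,e)$ with probability at least $1-1/n$.
\end{definition}

A PRAM query with work $t$ makes $O(t)$ probes, so our bounds apply to query work in every PRAM variant.

Our second lower bound uses the following restriction. Let $G[u,v]$ be the weighted subgraph formed by the edges that lie on some walk from $u$ to $v$.

\begin{definition}
\label{def:local}
An oracle is \emph{pair-local} if its memory consists of a table $T[u,v]$ for each ordered pair of vertices, where $T[u,v]$ is a sequence of words determined by $u$, $v$, $G[u,v]$ and $\omega$. A probe may read any position of any table, and returns zero past the end of the table. The size $S$ is the maximum total length of the tables.
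\end{definition}

The tables need not contain distances, and the query algorithm is arbitrary. The framework of~\cite{BK09}, as presented in~\cite[Section 3]{MR25}, is pair-local under a fixed tie-breaking rule. Its vertex priorities come from $\omega$. For a pair $(u,v)$ it needs centers and bottleneck edges on the $u$-$v$ shortest path, and replacement distances for edges of that path, all of which are determined by $G[u,v]$ and $\omega$. The oracle built from sampled subgraphs in the base case of \textsc{DSO-C} is also pair-local.

We will use two elementary bounds.

\begin{lemma}[Folklore]
\label{lem:basic}
Let $1\le h\le n$.
\begin{enumerate}[label=\Alph*.]
\item There is a pair-local $h$-hop DSO of size $O(n^2h)$ with $O(1)$ query time.
\item Every $h$-hop DSO, general or pair-local, has $S=\Omega(n^2/w)$. This holds for acyclic and for undirected graphs, even with error probability $1/3$.
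\end{enumerate}
\end{lemma}
\begin{proof}
A. Store $d_h(u,v)$ in $T[u,v]$, with a perfect hash table~\cite{FKS84} of the values $d_h(u,v,e)$ that differ from it. There are at most $h$ such values.

B. Join every vertex in one half of $V$ to every vertex in the other half, with independent uniform weights in $\{2,3\}$. A query $(u,v,e)$ with $e\ne(u,v)$ recovers the weight of $(u,v)$. By Fano's inequality the memory has entropy $\Omega(n^2)$ given $\omega$. In either model it takes at most $2^{O(Sw)}$ values.
\end{proof}

\subsection{Roadmap}
Section~\ref{sec:results} states the results on hop-limited DSOs. Section~\ref{sec:frame} gives a gadget that turns hop-limited queries into set disjointness queries. We use it for general oracles in Section~\ref{sec:general} and, together with a second construction, for pair-local oracles in Section~\ref{sec:local}. Section~\ref{sec:other} treats all-hops oracles and relaxed hop limits.

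\subsection{Prior Work}

DSOs of size $\tilde{O}(n^2)$ with constant query time are due to Demetrescu et al.~\cite{DTCR08}. Bernstein and Karger~\cite{BK09} construct one in $\tilde{O}(mn)$ time, where $m=|E|$, and Duan and Zhang~\cite{DZ17} reduce the size to $O(n^2)$. PRAM constructions were given in~\cite{MR25}, and the question asked there about parallel APSP has since been answered by Lifshitz~\cite{Lif26}. Oracles for short replacement paths appear in Weimann and Yuster~\cite{WY13} and Ren~\cite{Ren22}. Neither needs an exact hop limit: the first may use longer paths, and the second truncates by weight.

Kociumaka and Polak~\cite{KP23} give conditional time lower bounds for hop-limited shortest paths. The work closest to ours is that of Vassilevska Williams, Xi, Xu and Zwick~\cite{VXXZ25}, who build an all-hops oracle of size $\tilde{O}(n^2)$ with query time $\tilde{O}(n)$. Under the Min-Plus Convolution hypothesis, they rule out query time $O(n^{1-\delta})$ after $O(n^{4-\epsilon})$ preprocessing time. That hypothesis implies the APSP hypothesis~\cite{Bre14}, which has now been refuted~\cite{AV26}. Our bounds concern space, allow unbounded preprocessing, and use no hardness hypothesis.

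Sommer, Verbin and Yu~\cite{SVY09} prove cell-probe bounds for distance oracles in sparse graphs, and Garg et al.~\cite{GHLPY26} prove bounds for set disjointness and approximate distances in systematic data structures. For those problems $O(n^2)$ words always suffice. To our knowledge, no space lower bound above $n^2$ words was known for single-failure hop-limited DSOs or for all-hops oracles. Such a bound cannot come from incompressibility alone, since the graph fits in $O(n^2)$ words.

\section{Summary of Hop-Limited DSO Results}
\label{sec:results}

Table~\ref{tab:results} compares our bounds with the known upper bounds. Weights are essential for the lower bounds: in an unweighted graph, $d_h(x,y,e)$ can be read off from $d(x,y,e)$.

\begin{table}[t]
\caption{Oracle sizes in words of $\Theta(\log n)$ bits. The lower bounds assume $h\le n/4$.}
\label{tab:results}
\centering
\renewcommand{\arraystretch}{1.35}
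\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Oracle} & \textbf{Probes} & \textbf{Size} & \textbf{Reference}\\ \hline
DSO, no hop limit & $O(1)$ & $O(n^2)$ & \cite{DZ17}\\ \hline
$h$-hop DSO, tabulation & $O(1)$ & $O(n^2h)$ & Lemma~\ref{lem:basic}\\ \hline
Any $h$-hop DSO & $t$ & $\ge n^2h^{1/t}/(t\log n)^{O(1)}$ & Theorem~\ref{thm:general}\\ \hline
Any pair-local $h$-hop DSO & $\tilde{O}(1+n/h^2)$ & $\tilde{\Omega}(n^2h)$ & Theorem~\ref{thm:local}\\ \hline
Hop limit relaxed to $(1+\epsilon)h$ & $O(1)$ & $\tilde{O}(n^2h^\delta)$ & Theorem~\ref{thm:relaxed}\\ \hline
\end{tabular}
\end{table}

Our first theorem, proved in Section~\ref{sec:general}, places no restriction on the data structure.

\begin{restatable}{theorem}{thmgeneral}
\label{thm:general}
Let $1\le h\le n/4$. Every $h$-hop DSO with $t$ probes has size
\[
S\ge \frac{n^2\,h^{1/t}}{(tw)^{O(1)}}.
\]
This holds for directed acyclic graphs and for undirected graphs, with weights $O(h^3)$. If each query may err with probability $1/3$, it holds with exponent $\Omega(1/t)$ in place of $1/t$.
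\end{restatable}

Solving for $t$, and using Lemma~\ref{lem:basic}A for small $h$, we determine when the bounds for ordinary DSOs can be matched.

\begin{corollary}
Let $h\le n/4$ and $w=\Theta(\log n)$. An $h$-hop DSO of size $\tilde{O}(n^2)$ needs $\Omega(\log h/\log\log n)$ probes. One of size $\tilde{O}(n^2)$ with $O(1)$ query time exists if and only if $h\le\log^{O(1)}n$.
\end{corollary}

The decay of the exponent with $t$ is a general limitation of known techniques for static cell-probe bounds; see~\cite{Lar12}. In Section~\ref{sec:local} we remove it for pair-local oracles.

\begin{restatable}{theorem}{thmlocal}
\label{thm:local}
Let $1\le h\le n/4$. Every pair-local $h$-hop DSO with $t$ probes has size
\[
S=\Omega\left(\frac{n^2}{w}\cdot\min\left\{h,\ \frac{h+n/h}{tw}\right\}\right),
\]
even for directed acyclic graphs with weights $O(h^3)$.
\end{restatable}

For $w=\Theta(\log n)$, tabulation is thus optimal among pair-local oracles, up to polylogarithmic factors, whenever $t=\tilde{O}(1+n/h^2)$. At $h=\lfloor n/4\rfloor$, constant query time needs $\tilde{\Theta}(n^3)$ words, although $\tilde{O}(n^2)$ words suffice at $h=n$. Moreover, once $h\le n/4$ is larger than polylogarithmic, a pair-local oracle of size $\tilde{O}(n^2)$ needs $\tilde{\Omega}(h+n/h)$ probes, which is always $\tilde{\Omega}(\sqrt n)$.

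Finally, Section~\ref{sec:relaxed} shows that a slightly weaker guarantee escapes Theorem~\ref{thm:local}.

\begin{restatable}{theorem}{thmrelaxed}
\label{thm:relaxed}
Fix $\epsilon,\delta\in(0,1]$. For every $1\le h\le n$ there is a pair-local oracle of size $\tilde{O}(n^2h^{\delta})$ with $O(1)$ query time, constructible in polynomial time, whose answers $\hat d$ satisfy
\[
d_{(1+\epsilon)h}(x,y,e)\le \hat d(x,y,e)\le d_h(x,y,e)
\]
for all queries, with probability at least $1-1/n$.
\end{restatable}

\section{Framework for the Lower Bounds}
\label{sec:frame}

In an ordinary DSO, a replacement distance is the sum of two smaller ones as soon as we know a vertex on the path. With a hop limit we must also decide how to divide the hops between the two parts, and this is a min-plus convolution. In our gadget the failed edge selects an entry of that convolution.

The gadget joins two known devices. Hop counts encode convolutions in~\cite{KP23,VXXZ25}, and a path with graded exit weights lets a failure select an exit in~\cite{DTCR08,VW18}. Here all exits lead to the same vertex, so that the failure controls the number of hops available to the rest of the path.

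\begin{figure}[t]
\centering
\begin{tikzpicture}[>=Stealth, every node/.style={inner sep=2pt}]
\node (x) at (1,1.2) {$x$};
\node (pl) at (0,0) {$p_{L-1}$};
\node (p0) at (2,0) {$p_0$};
\node (s0) at (3.8,0) {$s_0$};
\node (sj) at (5.6,0) {$s_j$};
\node (sk) at (7.4,0) {$s_{j+1}$};
\node (se) at (9.6,0) {$s_{2L-1}$};
\node (q0) at (5.6,-1.2) {$q_0$};
\node (ql) at (8.4,-1.2) {$q_{L-1}$};
\node (y) at (7,-2.3) {$y$};
\foreach \a/\b in {pl/p0,p0/s0,s0/sj,sk/se,q0/ql} \draw[->,dashed] (\a)--(\b);
\foreach \a/\b in {x/pl,x/p0,s0/q0,sj/q0,sk/q0,q0/y,ql/y} \draw[->] (\a)--(\b);
\draw[->,red,thick] (sj)-- node[above] {fails} (sk);
\end{tikzpicture}
\caption{The gadget with one source and one sink. Dashed arrows are paths of weight zero.}
\label{fig:gadget}
\end{figure}

Fix positive integers $L$ and $M$ with $2L+1\le h$, and let $\Lambda=2M+1$. The gadget, shown in Figure~\ref{fig:gadget}, consists of the following parts.
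\begin{itemize}
\item A path of zero-weight edges. It visits $p_{L-1},\dots,p_0$, continues for $h-2L-1$ edges to $s_0$, and then visits $s_1,\dots,s_{2L-1}$. If $h=2L+1$, then $p_0=s_0$.
\item A second path $q_0,\dots,q_{L-1}$ of zero-weight edges.
\item An edge $(s_i,q_0)$ of weight $2\Lambda(2L-i)$ for each $0\le i\le 2L-2$.
\end{itemize}
It has $h+2L-2<2h$ vertices. Let $a,b\in\{0,\dots,M\}^L$. We \emph{attach} a source $x$ with vector $a$ by adding edges $(x,p_\alpha)$ of weight $\Lambda(L-\alpha)+a_\alpha$ for $\alpha\in[L]$. We attach a sink $y$ with vector $b$ by adding edges $(q_\beta,y)$ of weight $\Lambda(L-\beta)+b_\beta$ for $\beta\in[L]$.

We consider graphs made of disjoint copies of the gadget, together with sources and sinks. A source may be attached to many gadgets, with different vectors. Each sink is attached to exactly one. All such graphs are acyclic.

\begin{lemma}
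\label{lem:conv}
Let $x$ and $y$ be attached to a gadget with vectors $a$ and $b$. Let $0\le r\le 2L-2$, and let $e$ be the edge $(s_j,s_{j+1})$ of that gadget with $j=2L-2-r$. Then
\[
d_h(x,y,e)=\Lambda(2L+4+r)+\min_{\alpha+\beta=r}(a_\alpha+b_\beta).
\]
\end{lemma}
\begin{proof}
Every $x$-$y$ path enters this gadget at some $p_\alpha$, takes some edge $(s_i,q_0)$, and leaves at some $q_\beta$. It has $h-(2L-2)+\alpha+\beta+i$ edges, and its weight is
\[
\Lambda\bigl(6L-(\alpha+\beta+i)-i\bigr)+a_\alpha+b_\beta .
\]
It obeys the hop limit exactly when $\alpha+\beta+i\le 2L-2$, and it avoids $e$ exactly when $i\le j$. Under these conditions the coefficient of $\Lambda$ is at least $4L+2-j=2L+4+r$. Equality holds exactly when $i=j$ and $\alpha+\beta=r$, and such $\alpha,\beta\in[L]$ exist. Since $0\le a_\alpha+b_\beta<\Lambda$, an optimal path attains equality.
\end{proof}

A convex term now separates one convolution into independent instances of set disjointness.

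\begin{lemma}
\label{lem:disj}
Let $K,U\ge1$ with $2KU+1\le h$. Take the gadget with $L=KU$ and $M=K^2$. It has edges $e_k$, and there are numbers $\tau_k$, for $k\in[K]$, with the following property. A source $x$ can be attached using only sets $A_0,\dots,A_{K-1}\subseteq[U]$, and a sink $y$ using only sets $B_0,\dots,B_{K-1}\subseteq[U]$, so that for all $k\in[K]$,
\[
d_h(x,y,e_k)=\tau_k \quad\Longleftrightarrow\quad A_k\cap B_k\ne\emptyset .
\]
All weights are $O(h^3)$. The same can be achieved in an undirected graph.
\end{lemma}
\begin{proof}
For $k\in[K]$ and $z\in[U]$, set
\[
a_{kU+z}=k^2+\ind{z\notin A_k},\qquad b_{kU+U-1-z}=k^2+\ind{z\notin B_k}.
\]
Let $e_k$ be the edge given by Lemma~\ref{lem:conv} for $r=2kU+U-1\le 2L-2$, and let $\tau_k=\Lambda(2L+4+r)+2k^2$.

Write $\alpha=k_1U+z_1$ and $\beta=k_2U+U-1-z_2$ with $z_1,z_2\in[U]$. Then $\alpha+\beta=r$ means $(k_1+k_2-2k)U=z_2-z_1$, which is equivalent to $k_1+k_2=2k$ and $z_1=z_2$. In that case $k_1^2+k_2^2\ge 2k^2$, with equality only for $k_1=k_2=k$. So the minimum in Lemma~\ref{lem:conv} equals $2k^2$ exactly when $A_k$ meets $B_k$.

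For the undirected version, drop the directions and add $\Gamma=\Lambda(4L+3)$ to every edge at a source or sink. The distance in Lemma~\ref{lem:conv} is less than $\Gamma$. Hence an optimal simple $x$-$y$ path uses only two such edges, and between them it stays in the gadget of $y$. A simple path from $p_\alpha$ to $q_\beta$ in the gadget passes through $q_0$ once, so it is one of the paths considered above. It remains to add $2\Gamma$ to each $\tau_k$.
\end{proof}

\section{A Lower Bound for All Hop-Limited DSOs}
\label{sec:general}

In this section we place about $n^2/U$ independent random sets in the graph, and allow each of them to be tested against $h$ fixed sets. We then run one query for each random set, all at the same time. Naming the probed words together costs only about $\log(SU/n^2)$ bits per probe, while a typical query must reveal most of the $\log h$ bits that identify its test.

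The simulation by a protocol is that of Miltersen et al.~\cite{MNSW98}, in the batched form of P\u{a}tra\c{s}cu and Thorup~\cite{PT09}. P\u{a}tra\c{s}cu~\cite{Pat11} combined it with lopsided set disjointness. We give a direct argument, using the set systems of Nisan and Wigderson~\cite{NW94}, to obtain the exponent $1/t$.

\thmgeneral*

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\lambda=\lceil\log n\rceil\le w$ and $1/\lambda\le\rho\le1/14$. We show that an oracle with error probability at most $\rho^2$ satisfies
\begin{equation}
\label{eq:goal}
S\ge n^2h^{(1-7\rho)/t}/(tw)^{O(1)}.
\end{equation}
Taking $\rho=1/\lambda$ gives the main claim, since $1/n\le\rho^2$ and $h^{7\rho}\le2^7$. For error $1/3$, take the majority answer of a constant number of independent copies and use $\rho=1/14$.

Let $R=\lceil 8tw/\rho^3\rceil$, let $D$ be the least power of two with $D\ge4R\lambda$, and let $U=D^2$. Both $R$ and $U$ are at most $(tw)^{O(1)}$. If $h<4U$, then \eqref{eq:goal} follows from Lemma~\ref{lem:basic}B. So assume $h\ge4U$, and put $K=\lfloor(h-1)/(2U)\rfloor=\Theta(h/U)$.

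\medskip\noindent\textit{The graph:}
Identify $[U]$ with $\mathbb{F}_D^2$. Let $B^0,\dots,B^{h-1}$ be the graphs of $h$ distinct polynomials over $\mathbb{F}_D$ of degree less than $\lambda$. Each of these sets has $D$ elements, and any two share fewer than $\lambda$.

Take $\lfloor n/(4h)\rfloor$ gadgets from Lemma~\ref{lem:disj}. Give each gadget $h$ sinks of its own, and attach its $i$-th sink with all $K$ sets equal to $B^i$. Take $\lfloor n/4\rfloor$ sources and attach each to every gadget. This uses at most $n$ vertices, and the remaining vertices are isolated.

A \emph{slot} is a triple consisting of a source, a gadget and an index $k\in[K]$. There are $g=\Theta(n^2/U)$ slots. Since $U\ge w^2$, Lemma~\ref{lem:basic}B gives $S\ge g$. To complete the graph, we choose the source's set $A_j\subseteq[U]$ for each slot $j$, including every element independently with probability $\rho/D$.

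We also choose independent uniform indices $Y_j\in[h]$, and let $F_j=\ind{A_j\cap B^{Y_j}\ne\emptyset}$. Then $\Pr[F_j=1]\le\rho$. By Lemma~\ref{lem:disj}, one query, determined by $j$ and $Y_j$, decides $F_j$. Let $\hat F_j$ be the value obtained from the oracle's answer. From now on $j$ is an independent uniform slot, and we fix $\omega$ so that $\Pr[\hat F_j\ne F_j]\le\rho^2$.

\medskip\noindent\textit{The protocol:}
Alice holds $Y=(Y_j)_j$. Bob holds $A=(A_j)_j$ and builds the oracle. They run all $g$ queries in $t$ rounds. In each round, Alice sends a set of exactly $g$ addresses that includes the next probe of every query, and Bob returns their contents. Let $\Pi$ be the transcript.

The value $\hat F_j$ is determined by $j$, $Y_j$ and $\Pi$. The inputs leading to a given transcript form a rectangle, so $A$ and $Y$ remain independent given $\Pi$. Since they are also independent a priori,
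\[
I(Y;\Pi)\le H(\Pi\mid A)\le t\log\binom Sg\le tg\log\frac{3S}{g},
\qquad
I(A;\Pi)\le H(\Pi\mid Y)\le tgw .
\]
Mutual information is superadditive over independent coordinates. Hence
\begin{equation}
\label{eq:info}
I(Y_j;\Pi\mid j)\le t\log(3S/g),\qquad I(A_j;\Pi\mid j)\le tw .
\end{equation}
For a transcript $\pi$, consider the tests that it makes unusually likely to miss $A_j$:
\[
C_j(\pi)=\bigl\{i\in[h] : \Pr[A_j\cap B^i\ne\emptyset\mid j,\ \Pi=\pi]\le\rho/4\bigr\}.
\]

\medskip\noindent\textit{The set $C_j(\Pi)$ usually contains $Y_j$:}
We have $\Pr[\hat F_j=1]\le\rho+\rho^2\le2\rho$. Let $\mathcal E$ be the event that $\hat F_j=0$ and $Y_j\notin C_j(\Pi)$. It is determined by $(j,Y_j,\Pi)$. As $A$ and $Y$ are independent given $\Pi$, the definition of $C_j$ gives $\Pr[\mathcal E\text{ and }F_j=1]\ge(\rho/4)\Pr[\mathcal E]$. The oracle errs on this event, so $\Pr[\mathcal E]\le4\rho$. Thus $\Pr[Y_j\notin C_j(\Pi)]\le6\rho$.

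\medskip\noindent\textit{The set $C_j(\Pi)$ is usually small:}
Fix $j$ and $\pi$ with $|C_j(\pi)|\ge R$, and choose $R$ indices from $C_j(\pi)$. For each chosen $i$, let $\bar B^i$ be the part of $B^i$ lying in none of the other chosen sets. The sets $\bar B^i$ are disjoint, and each has at least $D-R\lambda\ge3D/4$ elements.

Before conditioning on $\pi$, the $R$ events $A_j\cap\bar B^i\ne\emptyset$ are independent, and each has probability at least $1-\exp(-3\rho/4)\ge\rho/2$. After conditioning, each has probability at most $\rho/4$. Kullback--Leibler divergence from a product distribution is at least the sum of the divergences of the marginals. So by data processing and Pinsker's inequality, the divergence of the conditional law of $A_j$ from its prior law is at least $R\cdot2(\rho/4)^2=R\rho^2/8$.

The expectation of this divergence over $j$ and $\Pi$ is $I(A_j;\Pi\mid j)\le tw$. Markov's inequality gives $\Pr[|C_j(\Pi)|\ge R]\le 8tw/(R\rho^2)\le\rho$.

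\medskip\noindent\textit{Obtaining the bound:}
With probability at least $1-7\rho$, the index $Y_j$ lies in a set of fewer than $R$ elements determined by $(j,\Pi)$. Conditioning on whether this happens, we get
\[
H(Y_j\mid j,\Pi)\le1+\log R+7\rho\log h .
\]
With \eqref{eq:info} and $H(Y_j\mid j)=\log h$, this yields $t\log(3S/g)\ge(1-7\rho)\log h-\log(2R)$. Therefore $S\ge g\,h^{(1-7\rho)/t}/(6R)$, which proves~\eqref{eq:goal}.
\end{proof}

\section{A Nearly Tight Bound for Pair-Local DSOs}
\label{sec:local}

We now prove Theorem~\ref{thm:local}. We first show that a pair-local oracle must spend $\Omega(1)$ bits on each sufficiently large disjointness instance embedded in a suitable network. We then give two such networks.

\subsection{From disjointness networks to space bounds}

\begin{definition}
An \emph{$(N_1,N_2,\kappa,U)$-network} is an acyclic $n$-vertex graph with $N_1$ disjoint vertex sets, called \emph{modules}, and $N_2$ further vertices, called \emph{sinks}, such that:
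\begin{enumerate}
\item No edge enters a module from outside it, leaves a sink, or goes from a module to a sink.
\item Each module and each sink has as \emph{input} a sequence of $\kappa$ subsets of $[U]$. The input of a module determines the weights of the edges leaving it, and the input of a sink determines the weights of the edges entering it. All other weights are fixed.
\item For each module, sink and $k\in[\kappa]$, there are a fixed $h$-hop DSO query and a fixed number. For all inputs, the answer equals that number exactly when the $k$-th sets of the module and the sink intersect.
\end{enumerate}
\end{definition}

We use the strong direct product theorem for disjointness.

\begin{lemma}[{Klauck~\cite[Theorem 3 of the arXiv version]{Kla10}}]
\label{lem:klauck}
There is a constant $\gamma\in(0,1]$ with the following property. Suppose Alice holds $A_0,\dots,A_{\kappa-1}\subseteq[U]$ and Bob holds $B_0,\dots,B_{\kappa-1}\subseteq[U]$. A public-coin protocol with at most $\gamma\kappa U$ bits of communication has worst-case probability at most $2^{-\gamma\kappa}$ of deciding correctly, for all $k$ at once, whether $A_k\cap B_k=\emptyset$.
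\end{lemma}

The tables that depend on both a module and a sink act as advice, and the players will guess them. Advice is removed in the same way in the three-party lower bounds of~\cite{BPSW06,Kla10}.

\begin{lemma}
\label{lem:network}
Let $c_0=\lceil6/\gamma\rceil$. Suppose an $(N_1,N_2,\kappa,U)$-network exists with $U\ge c_0tw$ and $c_0\le\kappa\le n/4$. Then a pair-local $h$-hop DSO with $t$ probes has $S=\Omega(N_1N_2\kappa/w)$.
\end{lemma}
\begin{proof}
A module $X$ can be reached only from its own vertices, and no walk continues past a sink $y$. So $T[u,v]$ can depend on the input of $X$ only if $u\in X$, and on the input of $y$ only if $v=y$. Call the tables $T[u,y]$ with $u\in X$ the \emph{joint tables} of $(X,y)$. They depend on no input other than those of $X$ and $y$.

Let Alice and Bob hold arbitrary sequences $\mathbf A$ and $\mathbf B$. Let $\sigma(X,y)$ be the total length of the joint tables when $X$ has input $\mathbf A$ and $y$ has input $\mathbf B$. Giving $\mathbf A$ to every module and $\mathbf B$ to every sink shows that $\sum_{X,y}\sigma(X,y)\le S$, for every $\omega$. Hence at least half of the pairs have
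\[
\sigma(X,y)\le s:=\lfloor 2S/(N_1N_2)\rfloor .
\]
The joint tables of such a pair can be written as a list of at most $s$ words, each tagged with its vertex $u$. There are at most $\sum_{i\le s}(n2^w)^i\le2^{2ws+1}$ such lists.

Using public coins, the players choose $\omega$, a uniform pair $(X,y)$ and a uniform list, all independently. They consider the graph in which $X$ has input $\mathbf A$, $y$ has input $\mathbf B$, and all other inputs consist of empty sets. Both players simulate the $\kappa$ queries for $(X,y)$, stopping each after at most $t$ probes. A probe to $T[u,v]$ is answered as follows.
\begin{itemize}
\item If $u\in X$ and $v=y$, they read the word from the guessed list, using zero if it is absent.
\item If $u\in X$ and $v\ne y$, Alice knows the table and sends the word.
\item If $u\notin X$, Bob knows the table and sends the word.
\end{itemize}
This takes at most $\kappa tw\le\gamma\kappa U$ bits.

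The true oracle answers all $\kappa\le n/4$ queries correctly with probability at least $3/4$. So with probability at least $1/4$, it does so and also $\sigma(X,y)\le s$. Given this event, the guessed list is right with probability at least $2^{-2ws-1}$. The protocol therefore succeeds on every input with probability at least $2^{-2ws-3}$. Lemma~\ref{lem:klauck} gives $2ws+3\ge\gamma\kappa$. Since $\gamma\kappa\ge6$, we get $s\ge\gamma\kappa/(4w)$.
\end{proof}

\subsection{A network with large universes}

In Lemma~\ref{lem:disj}, set elements are encoded by hop counts, so $U<h$. To handle more probes, our second network gives each element its own path. The failure chooses a group of instances, and the starting vertex chooses an instance in that group.

\begin{lemma}
\label{lem:tracks}
Let $h\le n/4$, and let $J,K,U$ be positive integers with $J\le h$, $2K\le h$ and $JKU\le n/8$. There is an $(\lfloor n/(4h)\rfloor,\lfloor n/4\rfloor,JK,U)$-network with weights $O(h^3)$.
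\end{lemma}
\begin{proof}
Index the sets of a module as $A_{j,k}$ and those of a sink as $B_{j,k}$, for $1\le j\le J$ and $k\in[K]$. Let $\Lambda=2K^2+1$.

Each module is a zero-weight path $v_{2h-1},\dots,v_0$. For each $j$ and each $z\in[U]$, there is a zero-weight path through vertices $(j,z,\ell)$ for $\ell=-(K-1),\dots,K-1$. These latter paths are shared by all modules and sinks. For every module, every sink $y$, and all $j,k,z$, add the edges
\begin{align*}
v_j&\to(j,z,-k) &&\text{of weight } \Lambda j+(K-k)^2+\ind{z\notin A_{j,k}},\\
(j,z,k)&\to y &&\text{of weight } (K-k)^2+\ind{z\notin B_{j,k}}.
\end{align*}
The modules use at most $n/2$ vertices. The shared paths and the sinks use at most $n/4$ each, and the remaining vertices are isolated.

For instance $(j,k)$, let $i=h+j-2k-2$, so that $j\le i\le2h-2$. We query $d_h(v_i,y,(v_j,v_{j-1}))$ and compare the answer with $\tau=\Lambda j+2(K-k)^2$.

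A path that avoids the failed edge leaves the module at some $v_{j'}$ with $j'\ge j$. If $j'>j$, its weight is at least $\Lambda(j+1)>\tau$. Otherwise it enters a shared path at some $(j,z,-k_1)$ and leaves it at some $(j,z,k_2)$. It then has $i-j+k_1+k_2+2=h+k_1+k_2-2k$ edges, and its weight is
\[
\Lambda j+(K-k_1)^2+(K-k_2)^2+\ind{z\notin A_{j,k_1}}+\ind{z\notin B_{j,k_2}} .
\]
The hop limit says that $(K-k_1)+(K-k_2)\ge2(K-k)>0$. The two squares therefore sum to at least $2(K-k)^2$, with equality only for $k_1=k_2=k$. Thus the answer equals $\tau$ exactly when $A_{j,k}\cap B_{j,k}\ne\emptyset$.
\end{proof}

\subsection{Combining the two networks}

\thmlocal*

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $U=c_0tw$. We prove the two bounds
\begin{equation}
\label{eq:two}
S=\Omega\left(\frac{n^2}{w}\cdot\frac hU\right)
\qquad\text{and}\qquad
S=\Omega\left(\frac{n^2}{w}\cdot\min\left\{h,\frac{n}{hU}\right\}\right).
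\end{equation}
The theorem follows by taking the larger one.

For the first bound, let $K=\lfloor(h-1)/(2U)\rfloor$. If $K<c_0$, then $h=O(U)$ and Lemma~\ref{lem:basic}B suffices. Otherwise take one gadget from Lemma~\ref{lem:disj}, with $\lfloor n/4\rfloor$ sources and $\lfloor n/4\rfloor$ sinks, and make each source a module. This is a network with $\kappa=K=\Theta(h/U)$, and Lemma~\ref{lem:network} applies.

For the second bound, let $\mu=\min\{h^2,n/U\}$, so that the claim is $S=\Omega(n^2\mu/(hw))$. By Lemma~\ref{lem:basic}B, we may assume that $\mu$ exceeds a large constant. Set
\[
J=\min\{h,\lfloor n/(8U)\rfloor\},\qquad K=\min\{\lfloor h/2\rfloor,\lfloor n/(8UJ)\rfloor\}.
\]
These are positive and satisfy the conditions of Lemma~\ref{lem:tracks}. If $J<h$, then $J=\Omega(n/U)$. If $J=h$, then $K=\Omega(\mu/h)$. In both cases $JK=\Omega(\mu)$, so $c_0\le JK\le n/4$. Lemma~\ref{lem:network} now gives $S=\Omega((n/h)\cdot n\cdot\mu/w)$.
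\end{proof}

\section{Bounds for other hop-limited problems}
\label{sec:other}

\subsection{All-hops distance oracles}

\begin{definition}[\cite{VXXZ25}]
An \emph{all-hops distance oracle} returns $d_k(x,y)$ when given vertices $x,y$ and a hop limit $k<n$.
\end{definition}

We measure size, probes and error as in Section~\ref{sec:prelim}.

\begin{theorem}
\label{thm:allhops}
An all-hops distance oracle with $t$ probes for weighted directed graphs has size
\begin{enumerate}[label=\Alph*.]
\item $S\ge n^{2+1/t}/(tw)^{O(1)}$ in general, and
\item $S=\Omega(n^3/(tw^2))$ if it is pair-local.
\end{enumerate}
\end{theorem}
\begin{proof}
Set $h=\lfloor n/4\rfloor$, and delete the edges $(s_i,q_0)$ with $i>0$ from the gadget. By the counts in the proof of Lemma~\ref{lem:conv}, an $x$-$y$ path has at most $k=h-(2L-2)+r$ edges exactly when $\alpha+\beta\le r$. Its weight is $\Lambda(6L-\alpha-\beta)+a_\alpha+b_\beta$. Hence
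\[
d_k(x,y)=\Lambda(6L-r)+\min_{\alpha+\beta=r}(a_\alpha+b_\beta).
\]
So Lemma~\ref{lem:disj} holds for directed graphs with all-hops queries in place of DSO queries, and Lemma~\ref{lem:basic}B holds with the queries $d_1(u,v)$. The proofs of Theorem~\ref{thm:general} and of the first bound in~\eqref{eq:two} use nothing else about the queries.
\end{proof}

For $w=\Theta(\log n)$, part B shows that the $\tilde{O}(n)$ query time of~\cite[Theorem 1.6]{VXXZ25} is optimal, up to polylogarithmic factors, among pair-local oracles of size $\tilde{O}(n^2)$. The standard sampling construction attains those bounds within this class. For each $i\le\log n$, it samples $\tilde{O}(n/2^i)$ vertices $c$ and stores $d_k(v,c)$ and $d_k(c,v)$ for all $v$ and all $k\le2^{i+1}$. A query tries every sampled vertex and every stored division of the hops.

\subsection{Relaxing the hop limit}
\label{sec:relaxed}

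Our upper bound keeps only the most damaging failures for each pair. A replacement path for a less damaging failure must use all of these edges, so it meets a sparse random sample. This adapts the bottleneck edges and sampled centers of~\cite{BK09}. Duan and Ren~\cite{DR22} likewise use a worst failure to locate a vertex on a replacement path. The relaxation lets us try only $O(1)$ divisions of the hops at that vertex.

\thmrelaxed*

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
Let $r=\lceil1/\delta\rceil$, $\phi=\lfloor(2h)^{1/r}\rfloor+1$ and $\Delta=\lfloor\epsilon h/2^r\rfloor$. If $\Delta=0$, then $h=O(1)$ and we use Lemma~\ref{lem:basic}A. Otherwise, call the $O(1)$ multiples of $\Delta$ between $0$ and $2h$ \emph{budgets}. Let $V_0=V$. For $1\le i<r$, let $V_i$ be a uniformly random set of $\min\{n,\lceil6n\ln n/\phi^i\rceil\}$ vertices.

\medskip\noindent\textit{Preprocessing:}
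We store a record for each level $i\in[r]$, budget $k$, and pair $(u,v)$ with an endpoint in $V_i$. Call an edge $f$ \emph{critical} if its value $d_k(u,v,f)$ exceeds $d_k(u,v)$. All critical edges lie on one simple optimal path. So they have distinct tails, and there are at most $2h<\phi^r$ of them.
\begin{itemize}
\item If at most $\phi^{i+1}$ edges are critical, the record is \emph{complete}. It stores all of them with their values, and the number $\theta=d_k(u,v)$. Every record at level $r-1$ is complete.
\item Otherwise the record stores the $\phi^{i+1}$ critical edges of largest value, with their values, and the smallest stored value $\theta$. It also stores a vertex $c\in V_{i+1}$ that is the tail of a stored edge.
\end{itemize}
Ties are broken by vertex names, and the edges are kept in a perfect hash table. In the second case, $c$ fails to exist with probability at most $n^{-6}$. There are $O(n^2)$ records, so with probability at least $1-1/n$ this never happens. We assume so below.

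Each record is determined by $G[u,v]$ and the samples, and can be computed in polynomial time by the Bellman--Ford algorithm. Level $i$ takes $O(n|V_i|\phi^{i+1})=O(n^2\phi\log n)$ words, so the total size is $\tilde{O}(n^2h^\delta)$.

\medskip\noindent\textit{Query:}
For the failed edge $e$, define $Q_i(u,v,k)$ from the corresponding record. If $e$ is stored, return its value. If not, and the record is complete, return $\theta$. In the remaining case, return
\[
\min\Bigl\{\theta,\ \min_{k_1+k_2=k+\Delta}\bigl(Q_{i+1}(u,c,k_1)+Q_{i+1}(c,v,k_2)\bigr)\Bigr\},
\]
where $k_1$ and $k_2$ are non-negative multiples of $\Delta$. The answer is $Q_0(x,y,k_0)$ with $k_0=\Delta\lceil h/\Delta\rceil$. Every call has $k\le h+r\Delta\le2h$, so its record exists. The recursion has constant depth and branching, and takes $O(1)$ time.

\medskip\noindent\textit{Correctness:}
We show by downward induction on $i$ that every call satisfies
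\[
d_{k+(2^{r-1-i}-1)\Delta}(u,v,e)\le Q_i(u,v,k)\le d_k(u,v,e).
\]
If $e$ is stored or the record is complete, then $Q_i(u,v,k)=d_k(u,v,e)$. Consider the remaining case, in which $d_k(u,v,e)\le\theta$.

For the left inequality, each finite sum in the minimum is at least the weight of a $u$-$v$ walk that avoids $e$ and has at most
\[
k+\Delta+2(2^{r-2-i}-1)\Delta=k+(2^{r-1-i}-1)\Delta
\]
edges. Removing cycles from this walk does not increase its weight.

The right inequality is immediate if $d_k(u,v,e)=\theta$. Otherwise let $P$ be a path attaining $d_k(u,v,e)<\theta$. Every stored edge $f$ has $d_k(u,v,f)\ge\theta$, so $f$ lies on $P$. Hence $c$ splits $P$ into parts with $\ell_1$ and $\ell_2$ edges, where $\ell_1+\ell_2\le k$. Take $k_1=\Delta\lceil\ell_1/\Delta\rceil\ge\ell_1$ and $k_2=k+\Delta-k_1\ge\ell_2$. By induction, the corresponding sum is at most the weight of $P$.

Finally, $h\le k_0$ and $k_0+(2^{r-1}-1)\Delta\le h+2^{r-1}\Delta\le(1+\epsilon)h$, which proves the theorem.
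\end{proof}

\section{Conclusion and Open Problems}

An exact hop limit makes the DSO problem strictly harder. For $h\le n/4$ and logarithmic word size, size $\tilde{O}(n^2)$ and constant query time are compatible only for polylogarithmic $h$. In this range, pair-local oracles with fast queries cannot improve on tabulation by more than polylogarithmic factors. A construction that passes through compact hop-limited oracles, such as that of~\cite{MR25}, must therefore weaken their guarantee. Theorem~\ref{thm:relaxed} shows that a mild weakening already recovers most of the space.

We leave the following questions.
\begin{itemize}
\item Does an unrestricted $h$-hop DSO with constant query time need size $n^2h^{\Omega(1)}$, with an exponent independent of the number of probes?
\item For pair-local oracles, can Theorem~\ref{thm:local} be improved to $\tilde{\Omega}(n^2\min\{h,n/t\})$?
\item Can the guarantee of Theorem~\ref{thm:relaxed} be met with size $\tilde{O}(n^2)$ and constant query time?
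\end{itemize}

\end{document}
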